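# OPTIMAL ASYMPTOTIC RISK OF CONVEX M-ESTIMATION AND MINIMAXITY OF THE $l_1$-PENALIZED HUBER ESTIMATOR

Claude

*Autonomous unpublished manuscript*

We determine the smallest mean square error (MSE) that convex M-estimation can achieve in linear regression with Gaussian design when $n/p\to\delta$. The competitors are the minimizers of arbitrary convex functions of the residuals and the coefficients. No separability, symmetry, smoothness or growth condition is imposed on the objective, and no moment or shape condition on the laws of the signal and the noise. The optimal MSE is given by the root of one scalar equation, and separable losses and penalties approach it. We deduce a sparse, high-dimensional form of Huber's minimax theorem: for sparse signals and contaminated normal errors, the $l_1$-penalized Huber estimator with explicit tuning is exactly minimax among all these estimators. Its risk and phase boundary are found in closed form. For a known noise law with finite mean we also find the minimax risk, and we show that heavy tails change the exponent with which it diverges at the Donoho–Tanner curve.

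*Key words and phrases.* Convex M-estimation, Huber contamination, minimax risk, phase transition, sparsity.

## 1. Introduction.

1.1. *Motivation.* Suppose that $\beta_0\in\mathbb R^p$ is to be estimated from
$$y=X\beta_0+w,$$
where $X\in\mathbb R^{n\times p}$ has i.i.d. normal entries and $n/p\to\delta$. Huang [13] computed the asymptotic MSE of $l_1$-penalized least absolute deviation (LAD) and Huber regression. He showed that their worst-case risk over signals with sparsity rate $\epsilon$ is finite above the Donoho–Tanner curve $\delta=\delta_c(\epsilon)$ and infinite below it, as for the LASSO [9].

The minimax risk in [13] is optimized over the regularization parameter only. Three losses are compared numerically, with the conclusion that a tuned Huber loss does best, and other penalties are left for future work. In fixed dimension, the use of Huber's loss rests on an optimality theorem [14]. We ask for the corresponding theorem in high dimension, with the competition open to every estimator of the form
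$$\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^p}F(y-X\beta,\beta),\qquad F\text{ convex on }\mathbb R^n\times\mathbb R^p.\tag{1.1}$$

We obtain three results.

1. For any signal law and any noise law, we find the exact optimal MSE in the class (1.1) (Theorems 2.1 and 2.2).
2. Let a fraction $\epsilon$ of the coefficients be nonzero and a fraction $\kappa$ of the $N(0,\sigma_0^2)$ errors be contaminated. Then the minimax risk in the class (1.1) is
$$\frac{\sigma_0^2\,\delta_c(\epsilon)}{1-\delta_c(\kappa)-\delta_c(\epsilon)/\delta}$$
when the denominator is positive, and is infinite otherwise. The $l_1$-penalized Huber estimator attains it (Theorem 3.1).
3. For a known noise law with finite mean, we find the minimax risk over sparse signals and its rate of divergence at the phase boundary (Theorem 3.2 and Proposition 3.2).

1.2. *Related work.* The risk of a given convex estimator has been computed by message passing [2, 13] and by Gaussian comparison [4, 18]. Less is known about optimizing over estimators. Bean et al. [3] found the best separable loss for unpenalized regression with log-concave noise. Advani and Ganguli [1] used the replica method to find the best separable loss and penalty when both laws are log-concave. Fisher information bounds for ridge-penalized estimators are proved in [17].

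The closest result to our Theorem 2.1 is that of Celentano and Montanari [5]. For the least squares loss, under moment conditions and a width condition on the penalties, they bound the risk of convex penalties from below in terms of the best proximal denoiser. They show that the bound is attained in certain cases, and that a failure of log-concavity separates it from the risk of Bayesian message passing. We remove those conditions and optimize over the loss as well, allowing it to be coupled with the penalty.

The scalar quantity in our formula is a rescaling of the antitonic information of Feng et al. [11], who showed that it governs the best convex loss in fixed dimension.

Two limiting cases of our minimax formula were known as minimax values within a one-parameter family: the LASSO for $\kappa=0$ [9], and unpenalized Huber estimators for $\epsilon=1$ [10]. The $l_1$-penalized Huber estimator is also known to be rate optimal under contamination, up to logarithmic factors [6].

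## 2. Asymptotic risk of the optimal convex estimator.

2.1. *Convex estimators.* We work under the following conditions.

ASSUMPTION 1. $n/p\to\delta\in(0,\infty)$.

ASSUMPTION 2. The entries of $X$ are i.i.d. $N(0,1/n)$.

ASSUMPTION 3. The entries of $\beta_0$ are i.i.d. with law $\pi$, those of $w$ are i.i.d. with law $\nu$, and $X,\beta_0,w$ are independent.

Throughout, $|\cdot|$ is the Euclidean norm, and $B\sim\pi$, $W\sim\nu$, $Z\sim N(0,1)$ are independent. We write $\operatorname{clip}_L(x)=\max(-L,\min(x,L))$. "With high probability" means with probability tending to one.

Let $\mathcal C_n$ be the set of lower semicontinuous functions $F:\mathbb R^n\times\mathbb R^p\to(-\infty,\infty]$ whose sublevel sets are convex. It contains all closed convex functions. Thus (1.1) covers penalized and constrained M-estimators, rank-based losses, the square-root LASSO, Huber regression with a jointly estimated scale, SLOPE and group penalties. The function $F$ may depend on $n,p,\pi,\nu$ in any way.

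Define
$$\mathcal E(F)=\sup\{p^{-1}|\hat\beta-\beta_0|^2:\hat\beta\text{ minimizes }F(y-X\beta,\beta)\},$$
with $\mathcal E(F)=\infty$ if there is no minimizer. Some convention on ties is needed, since every estimator minimizes $F\equiv0$. The asymptotic risk of a sequence $\mathbf F=(F_n)$ is
$$\mathcal R(\mathbf F;\pi,\nu)=\inf\{R:P(\mathcal E(F_n)\le R)\to1\}.$$

2.2. *A scalar problem.* For a law $\mu$ on $\mathbb R$ and $t>0$, let $Y=U+tZ$, where $U\sim\mu$ is independent of $Z$. Put
$$j_\mu(t)=\sup_{G}\frac{\{E\,ZG(Y)\}^2}{E\,G(Y)^2},\qquad m_\mu(t)=1-j_\mu(t),\tag{2.1}$$
where the supremum is over nondecreasing $G$ with $0<EG(Y)^2<\infty$.

PROPOSITION 2.1. *Let $q$ be the density of $Y$, and let $G_{\mu,t}$ be the projection of $-t^2q'/q$ onto the cone of nondecreasing functions in $L^2(q)$.*

(a) *$G_{\mu,t}$ is nonconstant and $1$-Lipschitz, and*
$$EG_{\mu,t}'(Y)=j_\mu(t),\qquad EG_{\mu,t}(Y)^2=t^2j_\mu(t).$$

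(b) *Every nondecreasing $G$ satisfies $E\{tZ-G(Y)\}^2\ge t^2m_\mu(t)$, with equality for $G_{\mu,t}$.*

(c) *$j_\mu$ is positive and continuous, $j_\mu(t)\to1$ as $t\to\infty$, and $j_\mu(t)/t^2$ is nonincreasing. If $\mu$ is a point mass, then $j_\mu\equiv1$. Otherwise $j_\mu$ is strictly increasing.*

By (b), $t^2m_\mu(t)$ is the smallest MSE of a proximal map used as an estimator of $U$ from $Y$.

2.3. *The fixed-point equation.* Suppose that $\pi$ is not a point mass, and define
$$\tau(\sigma)=\frac{\sigma}{\sqrt{j_\nu(\sigma)}},\qquad \Delta(\sigma)=\delta\,j_\nu(\sigma)-m_\pi(\tau(\sigma)).\tag{2.2}$$
By Proposition 2.1(c), $\Delta$ is continuous and strictly increasing on $(0,\infty)$, with limit $\delta$ at infinity. Let $\sigma_\star$ be its zero, or $\sigma_\star=0$ if $\Delta>0$ everywhere. Set
$$R_\star(\pi,\nu)=\delta\sigma_\star^2.$$

THEOREM 2.1. *Under Assumptions 1–3, let $\pi$ not be a point mass and let $R<R_\star(\pi,\nu)$. There is a $c>0$ such that, for all large $n$,*
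$$\sup_{F\in\mathcal C_n}P(\mathcal E(F)\le R)\le e^{-cn}.$$

THEOREM 2.2. *Under the same assumptions, let $R>R_\star(\pi,\nu)$. There are convex Lipschitz functions $\rho,f:\mathbb R\to\mathbb R$ such that the objectives $F_n(r,\beta)=\sum_i\rho(r_i)+\sum_kf(\beta_k)$ satisfy $\mathcal R(\mathbf F;\pi,\nu)\le R$.*

Together the theorems give
$$\inf_{\mathbf F}\mathcal R(\mathbf F;\pi,\nu)=R_\star(\pi,\nu).$$
In particular, nonseparable objectives gain nothing over separable ones. By a union bound, the lower bound also holds when the objective is selected from $e^{o(n)}$ fixed candidates, even by an oracle who knows $\beta_0$.

When $\sigma_\star>0$, the proximal maps of the loss and of the rescaled penalty in Theorem 2.2 are small modifications of $\mathrm{id}-G_{\nu,\sigma}$ and $\mathrm{id}-G_{\pi,\tau(\sigma)}$, with $\sigma$ close to $\sigma_\star$. If $\pi$ and $\nu$ are log-concave, the projection in Proposition 2.1 has no effect. Then $j_\mu(t)/t^2$ is a Fisher information, and (2.2) reduces to the prediction of [1].

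## 3. Phase transition and minimax risk.

For $\epsilon\in(0,1)$, let $\mathcal F_\epsilon$ be the set of laws with mass at least $1-\epsilon$ at zero. For a class $\mathcal N$ of noise laws, define
$$M(\delta,\epsilon,\mathcal N)=\inf_{\mathbf F}\ \sup_{\pi\in\mathcal F_\epsilon,\ \nu\in\mathcal N}\mathcal R(\mathbf F;\pi,\nu),\tag{3.1}$$
where the infimum is over all sequences $F_n\in\mathcal C_n$. The Donoho–Tanner curve is
$$\delta_c(x)=\min_{\alpha\ge0}V(x,\alpha),\qquad V(x,\alpha)=x(1+\alpha^2)+(1-x)E(|Z|-\alpha)_+^2,$$
and $\alpha_c(x)$ denotes the minimizer.

PROPOSITION 3.1. *For every $t>0$ and $\pi\in\mathcal F_\epsilon$, $m_\pi(t)\le\delta_c(\epsilon)$. For $\mu_{\epsilon,T}=(1-\epsilon)\delta_0+\epsilon N(0,T^2)$, we have $m_{\mu_{\epsilon,T}}(t)\to\delta_c(\epsilon)$ as $T/t\to\infty$.*

The three-point laws that are least favorable for the $l_1$ penalty [9, 13] cannot be used here, because a box constraint would exploit their known amplitude.

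3.1. *Contaminated normal errors.* For $\kappa\in(0,1)$ and $\sigma_0>0$, let
$$\mathcal N_\kappa=\{(1-\kappa)N(0,\sigma_0^2)+\kappa\nu':\ \nu'\text{ any law on }\mathbb R\}.$$
Huber's loss $\rho_\gamma$ is defined by $\rho_\gamma(0)=0$ and $\rho_\gamma'=\operatorname{clip}_\gamma$.

THEOREM 3.1. *Under Assumptions 1–3, let*
$$\Theta=1-\frac{\delta_c(\epsilon)}{\delta\{1-\delta_c(\kappa)\}}.$$
*If $\Theta\le0$, then $M(\delta,\epsilon,\mathcal N_\kappa)=\infty$. If $\Theta>0$, then*
$$M(\delta,\epsilon,\mathcal N_\kappa)=\frac{\sigma_0^2\,\delta_c(\epsilon)}{1-\delta_c(\kappa)-\delta_c(\epsilon)/\delta},\tag{3.2}$$
*and the infimum in (3.1) is attained by*
$$\hat\beta\in\operatorname*{argmin}_\beta\Big\{\sum_{i=1}^n\rho_\gamma(y_i-x_i^T\beta)+\lambda\|\beta\|_1\Big\}$$
*with*
$$\gamma=\alpha_c(\kappa)\,\sigma_0\sqrt\Theta,\qquad \lambda=\alpha_c(\epsilon)\,\sigma_0\sqrt{\{1-\delta_c(\kappa)\}\Theta}.\tag{3.3}$$

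The number $\alpha_c(\kappa)\sigma_0$ is Huber's classical threshold, so high dimension shrinks it by the factor $\sqrt\Theta$.

The phase boundary $\delta=\delta_c(\epsilon)/\{1-\delta_c(\kappa)\}$ coincides with the threshold for exact recovery by $l_1$-LAD under sparse noise [4, 18]. On and below it, every estimator (1.1) has unbounded worst-case risk.

For example, $\epsilon=0.1$ and $\kappa=0.05$ move the boundary from $\delta\approx0.33$ to $\delta\approx0.41$. At $\delta=1$ the minimax risk is about $0.70\sigma_0^2$, with $\gamma\approx1.07\sigma_0$ and $\lambda\approx0.78\sigma_0$.

3.2. *A known noise law.* This is the setting of [13]. Let $\nu$ not be a point mass, and put
$$\sigma_\epsilon=\inf\{\sigma>0:\delta j_\nu(\sigma)>\delta_c(\epsilon)\}.$$
By Proposition 2.1(c), $\sigma_\epsilon$ is finite if and only if $\delta>\delta_c(\epsilon)$.

THEOREM 3.2. *Under Assumptions 1–3, $M(\delta,\epsilon,\{\nu\})\ge\delta\sigma_\epsilon^2$. If $E|W|<\infty$, equality holds, and the infimum in (3.1) may be restricted to the estimators*
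$$\text{minimize }\|\beta\|_1\quad\text{subject to}\quad\sum_{i=1}^n\rho(y_i-x_i^T\beta)\le n\ell,\tag{3.4}$$
*with $\rho$ convex and Lipschitz and $\ell\in\mathbb R$.*

Thus the $l_1$ norm is a minimax penalty for every such noise law. The loss that the proof pairs with it is built from $G_{\nu,\sigma}$ and is in general not Huber's.

3.3. *Behavior at the phase boundary.* The location of the boundary does not depend on $\nu$, but the rate of divergence does.

PROPOSITION 3.2. *Let $\delta\downarrow\delta_c=\delta_c(\epsilon)$ and write $x=1-\delta_c/\delta$.*

(a) *If $0<\operatorname{Var}W<\infty$, then $\delta\sigma_\epsilon^2\sim\delta_c\operatorname{Var}(W)/x$.*

(b) *If $P(|W|>u)\sim C_0u^{-a}$ as $u\to\infty$, with $0<a<2$, then*
$$\delta\sigma_\epsilon^2\sim\delta_c\Big\{\frac{2C_0}{(2-a)x}\Big\}^{2/a}\{2\log(1/x)\}^{2/a-1}.$$

The expression in (a) is also the leading term of the LASSO minimax risk [9]. So when the variance is finite, robust losses bring no first-order gain near the boundary.

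3.4. *Technical novelties.* The usual derivations of an asymptotic risk need enough curvature to locate the minimizer from the optimal value. An arbitrary $F$ has no curvature and no natural scale, so we never compute its optimal value.

Instead we study when the random affine space $\{(y-X\beta,\beta)\}$ meets a fixed convex set $K$. Lemma B.3 shows that if it has even an exponentially small chance of meeting $K$ at a point with error at most $R<R_\star$, then it meets every convex set close to $K$ with overwhelming probability. Applied along the sublevel sets of $F$, this yields a set that is met, but only at points with large error. The key property of $K$ is that the identity minus the projection onto $K$ is monotone. This is why the answer involves (2.1).

The upper bound in Theorem 3.1 has a different difficulty. With $(\gamma,\lambda)$ fixed, both effective thresholds in the state evolution vary with the unknown laws. Appendix D controls them together.

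## 4. Discussion.

Theorem 3.1 gives a precise sense in which the recommendation of [13] is correct: no convex loss, penalty or coupling of the two improves the worst case of $l_1$-penalized Huber regression.

The class (1.1) excludes procedures that use the data other than through the residuals, such as the Dantzig selector, the adaptive LASSO and debiasing. It also excludes general nonconvex methods, which can have a better phase boundary [8]. Our contamination is independent of the design, and the proofs use the i.i.d. Gaussian design. Correlated designs remain open, as does equality in Theorem 3.2 when $E|W|=\infty$.

## APPENDIX A: PROOF OF PROPOSITION 2.1

LEMMA A.1. *Let $\mu$ not be a point mass, let $G$ be continuous, nondecreasing and nonconstant, and put $e=tZ-G(Y)$. Then $P\{G(Y+\theta e)\ne G(Y)\}>0$ for every $\theta>0$.*

PROOF. Suppose not. Then, for $\mu$-almost every $u$, continuity gives $G(y+\theta\{y-u-G(y)\})=G(y)$ for all $y$. Only countably many values of $G$ are taken more than once, so some value $G(y_0)$ is taken only at $y_0$. Hence $u=y_0-G(y_0)$ for $\mu$-almost every $u$, a contradiction. □

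PROOF OF PROPOSITION 2.1. (a) Put $G_0(y)=-t^2q'(y)/q(y)=E(tZ\mid Y=y)$. This function is smooth and lies in $L^2(q)$, and
$$G_0'(y)=1-\operatorname{Var}(U\mid Y=y)/t^2\le1.$$
In the quantile scale, its projection $G_\star=G_{\mu,t}$ is the slope of the greatest convex minorant of the primitive of $G_0$; see [11]. Therefore $G_\star$ is continuous, equals $G_0$ on a closed set, and is constant on each complementary interval. It follows that $G_\star$ is $1$-Lipschitz.

For nondecreasing $G\in L^2(q)$, the projection inequality gives
$$tE\,ZG=E\,G_0G\le E\,G_\star G,$$
with equality at $G_\star$. Also $E\,ZG\ge0$. By Cauchy–Schwarz, $t^2j_\mu(t)=EG_\star^2$, and Stein's identity then gives $EG_\star'=j_\mu(t)$. Taking $G=\operatorname{clip}_1$ in (2.1) shows that $j_\mu(t)>0$, so $G_\star$ is nonconstant.

(b) We may assume $b^2=EG^2<\infty$. Then
$$E(tZ-G)^2\ge t^2-2tb\sqrt{j_\mu(t)}+b^2\ge t^2m_\mu(t).$$
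Part (a) gives equality for $G_\star$.

(c) Taking $G(y)=\operatorname{clip}_L(y/t)$ with $L$ large shows that $j_\mu(t)\to1$. For $t'>t$, use $G(y)=EG_{\mu,t'}(y+\sqrt{t'^2-t^2}\,Z)$ in (2.1). Part (a) and Jensen's inequality give $j_\mu(t)/t^2\ge j_\mu(t')/t'^2$.

The claim for a point mass is clear. Otherwise we rescale the proximal map, as is usual in proximal denoising [15]. For $\theta>0$, define a nondecreasing $\tilde G$ by
$$\tilde G(y+\theta G_\star(y))=(1+\theta)G_\star(y).$$
Let $\tilde Y$ solve $\tilde Y+\theta G_\star(\tilde Y)=U+(1+\theta)tZ$, and put $\tilde e=tZ-G_\star(\tilde Y)$ and $e=tZ-G_\star(Y)$. Part (b) applied to $\tilde G$ gives $t^2m_\mu((1+\theta)t)\le E\tilde e^2$.

Since $\tilde Y=Y+\theta\tilde e$,
$$e=\tilde e+\{G_\star(Y+\theta\tilde e)-G_\star(Y)\},$$
and the term in braces is zero or has the sign of $\tilde e$. So $|\tilde e|\le|e|$, with equality only if $G_\star(Y+\theta e)=G_\star(Y)$. By Lemma A.1, $E\tilde e^2<Ee^2=t^2m_\mu(t)$. Continuity follows from the two monotonicity properties. □

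## APPENDIX B: PROOF OF THEOREM 2.1

Let $g\sim N(0,I_p)$ and $\zeta\sim N(0,I_n)$ be independent of each other and of the data. Write $\xi=(w,\beta_0)$ and
$$\mathcal L=\{(y-X\beta,\beta):\beta\in\mathbb R^p\}=\xi+\mathcal L_0,\qquad\mathcal L_0=\{(z,h):z=-Xh\}.$$
Define
$$\Gamma(z,h)=\Big|\frac{|h|}{\sqrt n}\zeta-z\Big|-\frac{g^Th}{\sqrt n},\qquad\Gamma(S)=\min_S\Gamma.$$

We use Gordon's inequality [12, 19] in the following form. Let $\mathsf G$ be a standard Gaussian matrix, and $g_1,g_2$ independent standard Gaussian vectors. Let $a(s)$, $b(t)$ and $\psi(s,t)$ be continuous on compact index sets. Then
$$P\Big(\min_s\max_t\{b^T\mathsf Ga+\psi\}\le0\Big)\le2P\Big(\min_s\max_t\{|a|g_1^Tb+|b|g_2^Ta+\psi\}\le0\Big).$$
The use of convexity to obtain a reverse bound, as in the next lemma, is due to [16, 19].

LEMMA B.1. *For compact $S$, $P(\mathcal L_0\cap S\ne\emptyset)\le2P(\Gamma(S)\le0)$. If $S$ is also convex, $P(\mathcal L_0\cap S=\emptyset)\le2P(\Gamma(S)\ge0)$.*

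PROOF. The first event is $\{\min_S\max_{|v|=1}v^T(Xh+z)\le0\}$. Apply Gordon's inequality and the symmetry of $(g,\zeta)$.

On the second event, separation gives $\min_{|v|=1}\max_S\{-v^T(Xh+z)\}\le0$. By Gordon's inequality, this has probability at most
$$2P\Big(\min_{|v|=1}\max_S\Big\{v^T\Big(\frac{|h|}{\sqrt n}\zeta-z\Big)+\frac{g^Th}{\sqrt n}\Big\}\le0\Big).$$
The min-max is at least the max-min, which equals $-\Gamma(S)$. □

*Reduction to bounded coordinates.* We may assume $0\le R<R_\star$. Choose $0<\sigma_1<\sigma<\sigma_\star$ with $\delta\sigma_1^2>R$. Since $\Delta(\sigma)<0$, any $\tau$ slightly below $\tau(\sigma)$ satisfies
$$\sqrt{j_\nu(\sigma)}<\sigma/\tau,\qquad\tau^2m_\pi(\tau)>\delta\sigma^2.$$

Let $\mu^T$ denote $\mu$ conditioned on $[-T,T]$. Then $\liminf_{T\to\infty}m_{\mu^T}(t)\ge m_\mu(t)$. Indeed, the functions $G_{\mu^T,t}$ are $1$-Lipschitz with second moment at most $t^2$, so they have pointwise convergent subsequences. Fatou's lemma and Proposition 2.1(b) then apply to the limit.

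Fix a large $T$, and condition on the positions and values of the entries of $\xi$ outside $[-T,T]$. The coordinates remain independent. Each is constant or has law $\nu^T$ or $\pi^T$. Let $\bar j$ be the average of $j_\cdot(\sigma)$ over the conditional laws of the noise coordinates. Let $\bar m$ be the average of $m_\cdot(\tau)$ over those of the signal coordinates. Outside an event of exponentially small probability, only a small fraction of the coordinates are constant, and
$$\sqrt{\bar j}\le\sigma/\tau-c_0,\qquad(p/n)\tau^2\bar m>\sigma^2\tag{B.1}$$
for a fixed $c_0>0$.

For the rest of this appendix, probabilities are conditional, (B.1) holds and $n$ is large. No constant depends on $F$, on the sets $K$ below, or on the conditioned values.

LEMMA B.2. *For $L,u>0$ there is a $c>0$ such that every nonnegative $L$-Lipschitz function $\Lambda$ of $(\xi,g,\zeta)$ satisfies*
$$P\{|\Lambda-(E\Lambda^2)^{1/2}|\ge u\sqrt n\}\le e^{-cn}.$$

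PROOF. Gaussian concentration controls $\Lambda-\bar\Lambda$, where $\bar\Lambda=E(\Lambda\mid\xi)$. Changing $\theta n$ coordinates of $\xi$ moves $\bar\Lambda$ by at most $2LT\sqrt{\theta n}$. Apply the bounded differences inequality to the Hamming distances from the sets where $\bar\Lambda$ is at most, and at least, its median. This gives the bound with that median as center. The range of $\bar\Lambda$ has length $O(\sqrt n)$, so the median differs from $(E\Lambda^2)^{1/2}$ by $o(\sqrt n)$, uniformly in $\Lambda$. □

Let $\mathcal L_1$ be the part of $\mathcal L$ on which $|\beta-\beta_0|\le\sigma_1\sqrt n$.

LEMMA B.3. *The following holds for all small enough $c>0$. Let $K,K'$ be compact convex sets, with every point of $K$ within distance $2$ of $K'$. If $P(K\cap\mathcal L_1\ne\emptyset)>e^{-cn}$, then $P(K'\cap\mathcal L=\emptyset)\le e^{-cn}$.*

PROOF. For random vectors put $\langle a,b\rangle=Ea^Tb/n$, with norm $\|\cdot\|$. As in [4], we optimize over random variables. Let $\mathcal K$ be the set of measurable functions $(z,h)$ of $(\xi,g,\zeta)$ with $\xi+(z,h)\in K$ almost surely. It is convex and weakly compact in $L^2$.

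We first choose a small $u>0$, and then $c$. The constants $C$ do not depend on $u$.

*Step 1: a reference point.* By Lemma B.1, with probability at least $e^{-cn}/2$ some $(z,h)\in K-\xi$ has $|h|\le\sigma_1\sqrt n$ and $\Gamma(z,h)\le0$. Discard the event that $|g|>2\sqrt p$ or $|\zeta|>2\sqrt n$. Round $|h|/\sqrt n$ up and $g^Th/n$ down on finite grids of mesh at most $u$. We obtain constants $\tilde\sigma\le\sigma_1$ and $\tilde b$, and a set $\mathcal A$ of values of $(\xi,g,\zeta)$ with probability at least $e^{-2cn}$, on which some $(z,h)\in K-\xi$ satisfies
$$|h|\le\tilde\sigma\sqrt n,\qquad|\tilde\sigma\zeta-z|\le(\tilde b+3u)\sqrt n,\qquad g^Th\ge\tilde bn.$$

The distance $\Lambda$ from $(\xi,g,\zeta)$ to $\mathcal A$ is $1$-Lipschitz and vanishes on $\mathcal A$. For small $c$, Lemma B.2 therefore gives $E\Lambda^2\le u^2n$.

From a countable dense subset of $\mathcal A$, select the first element within distance $\Lambda+1$ of $(\xi,g,\zeta)$. Take its associated point of $K$ and subtract $\xi$. This defines $(z_0,h_0)\in\mathcal K$ with
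$$\|h_0\|\le\tilde\sigma+Cu<\sigma,\qquad\|\tilde\sigma\zeta-z_0\|-\langle g,h_0\rangle\le Cu.\tag{B.2}$$

*Step 2: a projection.* Let $(z,h)$ minimize
$$(\|\sigma\zeta-z\|^2+u^2)^{1/2}-\langle g,h\rangle+\|h\|^2/(2\tau)$$
over $\mathcal K\cap\{\|h\|\le\sigma\}$. Put $G=\sigma\zeta-z$ and $b=(\|G\|^2+u^2)^{1/2}$. Slater's condition holds by (B.2). Hence there is a number $l\ge1/\tau$, equal to $1/\tau$ if $\|h\|<\sigma$, such that
$$b^{-1}\langle G,z'-z\rangle+\langle g-lh,h'-h\rangle\le0\qquad\text{for all }(z',h')\in\mathcal K.\tag{B.3}$$
Equivalently,
$$\xi+(z,h)=\Pi(w+\sigma\zeta,\ \beta_0+g/l)\quad\text{almost surely},\tag{B.4}$$
where $\Pi$ is the projection onto $K$ for the norm $(|r|^2/b+l|\beta|^2)^{1/2}$.

The map $\mathrm{id}-\Pi$ is monotone for this diagonal inner product. So each of its coordinates is a nondecreasing function of the corresponding input when the other inputs are fixed. Those other inputs are independent of the coordinate in question.

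Applying (2.1) conditionally to each $G_i$, and then Cauchy–Schwarz, gives
$$\langle\zeta,G\rangle\le\sqrt{\bar j}\,\|G\|.\tag{B.5}$$
If $l=1/\tau$, Proposition 2.1(b) gives in the same way $\|h\|^2\ge(p/n)\tau^2\bar m>\sigma^2$, which is impossible. Hence $\|h\|=\sigma$.

*Step 3: strict improvement.* Use in turn (B.2), (B.3) at $(z_0,h_0)$, and (B.5):
$$\begin{aligned}Cu&\ge b^{-1}\langle G,\tilde\sigma\zeta-z_0\rangle-\langle g,h_0\rangle\\&\ge b^{-1}\|G\|^2-\langle g,h\rangle-(\sigma-\tilde\sigma)b^{-1}\langle G,\zeta\rangle+l\langle h,h-h_0\rangle\\&\ge\|G\|-u-\langle g,h\rangle-(\sigma-\tilde\sigma)\sqrt{\bar j}+l\sigma(\sigma-\tilde\sigma-Cu).\end{aligned}$$
By (B.1) and $l\ge1/\tau$, for small $u$ this yields
$$\|G\|-\langle g,h\rangle\le-c_1,\qquad c_1=c_0(\sigma-\sigma_1)/2.\tag{B.6}$$
Since $\langle g,h\rangle\le\sigma\sqrt{p/n}$, the same inequalities give $1/\tau\le l\le C$ and $u\le b\le C$.

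By (B.4), $(z,h)$ is then a Lipschitz function of $(\xi,g,\zeta)$, with a constant free of $n$ and $K$. Apply Lemma B.2 to $|G|$, $|h|$, $|h-g|$, $|g|$ and $|\zeta|$. By (B.6) and $\|h\|=\sigma$, we have $\Gamma(z,h)\le-c_1\sqrt n/2$ outside an event of exponentially small probability. Moving $(z,h)$ a distance at most $2$ into $K'-\xi$ changes $\Gamma$ by $O(1)$. So $\Gamma(K'-\xi)<0$, and the second part of Lemma B.1 completes the proof. □

PROOF OF THEOREM 2.1. Call a $\sigma$-compact set *heavy* if it meets $\mathcal L_1$ with probability greater than $e^{-cn}$, and *light* otherwise. A point $(r,\beta)$ lies in $\mathcal L$ with probability at most $P(\beta_0=\beta)$. Since $\pi^T$ is not a point mass, single points are light if $c$ is small.

Take a closed ball $\mathcal B$ with $P(\mathcal L_1\subset\mathcal B)\ge1-e^{-n}$. For $s\in(-\infty,\infty]$, let $K_s=\{F\le s\}\cap\mathcal B$. These are nested compact convex sets, and $K_\infty$ is heavy.

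Let $K_+$ be the intersection of the heavy $K_s$, which is nonempty. Let $K_-\subset K_+$ be the union of the light $K_s$, which is light by monotone convergence. If $K_-$ is empty, replace it by a point of $K_+$. Every set between $K_-$ and $K_+$ is comparable under inclusion with every $K_s$.

Consider the sets
$$(1-i/N)K_-+(i/N)K_+,\qquad i=0,\dots,N,$$
followed by a heavy $K_s$ within Hausdorff distance $1$ of $K_+$. For large $N$, consecutive sets are within distance $1$ of each other. Let $K^\circ$ be the set preceding the first heavy one. It is light and lies between $K_-$ and $K_+$.

Apply Lemma B.3, taking $K$ to be the closure of the first heavy set and $K'\subset K^\circ$ a polytope within distance $1$ of $K^\circ$. With probability at least $1-2e^{-cn}-e^{-n}$,
$$K^\circ\cap\mathcal L\ne\emptyset,\qquad K^\circ\cap\mathcal L_1=\emptyset,\qquad\mathcal L_1\subset\mathcal B.\tag{B.7}$$

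Suppose that (B.7) holds and $\mathcal E(F)\le R$. The minimizers of $F$ on $\mathcal L$ then form a nonempty subset of $\mathcal L_1$. This subset equals $K_s\cap\mathcal L$, where $s$ is the minimum value.

If $K_s\subset K^\circ$, then $K^\circ$ meets $\mathcal L_1$. If $K^\circ\subset K_s$, then $\emptyset\ne K^\circ\cap\mathcal L\subset\mathcal L_1$. Both cases contradict (B.7). Removing the conditioning and decreasing $c$ proves the theorem. □

## APPENDIX C: PROOF OF THEOREM 2.2

Let $\mathcal G$ be the set of bounded, nondecreasing, $1$-Lipschitz functions. For $G\in\mathcal G$, the set $\{(y-G(y),G(y)):y\in\mathbb R\}$ is the graph of the subdifferential of a convex Lipschitz function, which we denote by $\rho_G$. From now on, $\langle a,b\rangle_n=a^Tb/n$, with norm $\|\cdot\|_n$.

The next lemma is a form of the known state evolution [13, 18]. We prove it because we need it without moment conditions.

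LEMMA C.1. *Let $G,H\in\mathcal G$ and $\sigma,\tau,\omega>0$ satisfy*
$$\begin{aligned}EG'(W+\sigma Z)&=\omega,&EG(W+\sigma Z)^2&=\omega^2\tau^2,\\1-EH'(B+\tau Z)&=\delta\omega,&E\{\tau Z-H(B+\tau Z)\}^2&=\delta\sigma^2.\end{aligned}\tag{C.1}$$
*Assume either that $\nu$ is not a point mass, or that $\pi$ is not a point mass and $H$ is nonconstant. Then the objectives $F_n=\sum_i\rho_G(r_i)+\omega\sum_k\rho_H(\beta_k)$ have risk at most $\delta\sigma^2$.*

PROOF. Define
$$\mathbf G=G(w+\sigma\zeta),\quad\mathbf H=H(\beta_0+\tau g),\quad z_\star=\sigma\zeta-\mathbf G,\quad h_\star=\tau g-\mathbf H.$$
Let $\Psi(z,h)=\{F_n(\xi+(z,h))-F_n(\xi)\}/n$. It is Lipschitz for $\|\cdot\|_n$, uniformly in $n$. By the law of large numbers, $\Psi(tz_\star,th_\star)$ has a finite limit $\psi(t)$, and
$$\|\mathbf G\|_n\to\omega\tau,\quad\langle\zeta,\mathbf G\rangle_n\to\omega\sigma,\quad\|h_\star\|_n\to\sigma,\quad\langle g,h_\star\rangle_n\to\omega\tau.$$
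The pair $(\mathbf G,\omega\mathbf H)$ is a subgradient of $\Psi$ at $(z_\star,h_\star)$, and these limits give $\langle\mathbf G,z_\star\rangle_n+\omega\langle\mathbf H,h_\star\rangle_n\to0$.

Fix $t>1$. By the last limit, $\psi(t)-\psi(1)$ is a sum of two expected gaps in subgradient inequalities. Suppose that the gap for the loss vanishes, and put $Y=W+\sigma Z$ and $e=\sigma Z-G(Y)$. Then $G(Y)\in\partial\rho_G(W+te)$ almost surely, that is, $G(Y+(t-1)e)=G(Y)$. The same reasoning applies to the penalty. Lemma A.1 therefore gives $\psi(t)>\psi(1)$.

Let $\iota>0$ be small. For small $\theta>0$,
$$\Gamma(z_\star+\theta\mathbf G,h_\star)/\sqrt n\to-\theta\omega\tau<0.$$
By Lemma B.1, with high probability $\mathcal L_0$ meets the convex set
$$\{\Psi\le\psi(1)+\iota,\ \|h\|_n\le\sigma+\iota,\ \|z\|_n\le C\}.$$

Next suppose that $\|h\|_n=t\sigma$, $\Gamma(z,h)\le0$ and $\Psi(z,h)\le\psi(1)+\iota$. Put $\tilde{\mathbf G}=t\sigma\zeta-z$. The subgradient inequality gives, uniformly over such points,
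$$\begin{aligned}\iota+o_P(1)\ge{}&\omega\{\|h_\star\|_n\|h\|_n-\langle h_\star,h\rangle_n\}+\omega\tau\{\langle g,h\rangle_n-\|\tilde{\mathbf G}\|_n\}\\&+\{\|\mathbf G\|_n\|\tilde{\mathbf G}\|_n-\langle\mathbf G,\tilde{\mathbf G}\rangle_n\}.\end{aligned}$$
All three terms are nonnegative. Up to errors $O(\sqrt\iota)+o_P(1)$, the first forces $h=th_\star$. The second then forces $\|\tilde{\mathbf G}\|_n=t\omega\tau$, and the third forces $\tilde{\mathbf G}=t\mathbf G$, that is, $z=tz_\star$. Thus
$$\Psi(z,h)\ge\psi(t)-O(\sqrt\iota)-o_P(1).$$
For small $\iota$, with high probability no such point exists.

The operator norm of $X$ is bounded with high probability. So by Lemma B.1, the convex set $\mathcal L_0\cap\{\Psi\le\psi(1)+\iota\}$ has no point with $\|h\|_n=t\sigma$. It does have a point with $\|h\|_n<t\sigma$. Hence minimizers exist, and all of them satisfy $\|h\|_n<t\sigma$. Let $t\downarrow1$. □

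PROOF OF THEOREM 2.2. Let $\delta\sigma^2=R$, $j=j_\nu(\sigma)$ and $m=m_\pi(\tau(\sigma))$. Then $0<m<\delta j$. Put
$$G_L=\operatorname{clip}_L\circ\,G_{\nu,\sigma},\qquad H_L=\operatorname{clip}_L\circ\,G_{\pi,\tau(\sigma)},\qquad\tau_L=\frac{(EG_L^2)^{1/2}}{EG_L'},$$
where $G_L$ is evaluated at $W+\sigma Z$ and $H_L$ at $B+\tau_LZ$. As $L\to\infty$, Proposition 2.1 and Stein's identity give $\tau_L\to\tau(\sigma)$ and
$$EG_L'\to j,\qquad1-EH_L'\to m,\qquad E(\tau_LZ-H_L)^2\to\sigma^2m/j<\delta\sigma^2.$$

Fix a large $L$. Let $\omega=(1-EH_L')/\delta$ and $G=\omega G_L/EG_L'$. Since $0<\omega<EG_L'$, we have $G\in\mathcal G$. Let $H$ be $H_L$ plus a constant chosen so that $E(\tau_LZ-H)^2=\delta\sigma^2$. Then (C.1) holds with $\tau=\tau_L$, and Lemma C.1 applies. □

## APPENDIX D: PROOFS OF PROPOSITION 3.1 AND THEOREM 3.1

PROOF OF PROPOSITION 3.1. By scaling, take $t=1$. With $G=\operatorname{clip}_\alpha$, we have $E\{Z-G(u+Z)\}^2\le1+\alpha^2$ for every $u$. Hence $m_\pi(1)\le V(\epsilon,\alpha)$ for every $\alpha$.

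For the limit, let $G_T=G_{\mu_{\epsilon,T},1}$, so that $j_{\mu_{\epsilon,T}}(1)=2E\,ZG_T-EG_T^2$. The function $G_T$ is odd and $1$-Lipschitz. Along a subsequence of any sequence $T\to\infty$, it converges pointwise to some $G$. Let $\alpha=\sup G$.

Since $EG_T^2\le1$, the component $N(0,T^2)$ contributes $O(1/T)$ to $E\,ZG_T$. By monotonicity, its contribution to $EG_T^2$ has lower limit at least $\epsilon\alpha^2$. So $\alpha<\infty$, and along the subsequence
$$\liminf m_{\mu_{\epsilon,T}}(1)\ge\epsilon(1+\alpha^2)+(1-\epsilon)E\{Z-G(Z)\}^2\ge V(\epsilon,\alpha)\ge\delta_c(\epsilon).\qquad\square$$

PROOF OF THEOREM 3.1. *Lower bound.* Take $\pi=\mu_{\epsilon,T}$ and $\nu=N(0,\sigma_0^2)*\mu_{\kappa,T}\in\mathcal N_\kappa$. With $s^2=\sigma^2+\sigma_0^2$, definition (2.1) gives $j_\nu(\sigma)=(\sigma^2/s^2)j_{\mu_{\kappa,T}}(s)$. By Proposition 3.1, as $T\to\infty$,
$$\Delta(\sigma)\to\delta\{1-\delta_c(\kappa)\}\frac{\sigma^2}{\sigma^2+\sigma_0^2}-\delta_c(\epsilon).$$
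If $\Theta\le0$, this limit is negative for all $\sigma$. If $\Theta>0$, it is negative whenever $\delta\sigma^2$ is less than (3.2). Theorem 2.1 gives the lower bound in both cases.

*Upper bound.* Let $\Theta>0$, $\pi\in\mathcal F_\epsilon$ and $\nu\in\mathcal N_\kappa$. Write
$$I=1-\delta_c(\kappa),\qquad c_\star=\alpha_c(\kappa),\qquad\alpha_\star=\alpha_c(\epsilon),\qquad s_\star=\sigma_0/\sqrt\Theta.$$
Then (3.2) equals $\delta(s_\star^2-\sigma_0^2)$, and $\gamma=c_\star\sigma_0^2/s_\star$. Fix $\bar\sigma$ with $\bar s=(\bar\sigma^2+\sigma_0^2)^{1/2}>s_\star$. It suffices to solve (C.1), for a multiple of the Huber objective, with some $\sigma\le\bar\sigma$.

*Step 1: two equations.* For $\sigma,c>0$, put $s^2=\sigma^2+\sigma_0^2$ and $Y=W+\sigma Z$, and define
$$q=P(|Y|\le cs),\quad Q=E\min(Y^2/s^2,c^2),\quad\tau=\frac{s\sqrt Q}{q},\quad\alpha=\frac{\lambda c}{\gamma\sqrt Q}=\alpha_\star\frac c{c_\star}\sqrt{\frac IQ},$$
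$$d=P(|B/\tau+Z|>\alpha),\qquad v=E\{Z-\operatorname{clip}_\alpha(B/\tau+Z)\}^2.$$
Consider the continuous functions
$$\phi_1(\sigma,c)=\frac{vQ}{\delta q^2}-\frac{\sigma^2}{s^2},\qquad\phi_2(\sigma,c)=1-\frac d{\delta q}-\frac\gamma{cs}.$$
At a common zero, $a=cs/\gamma-1$ is positive, and substitution shows that (C.1) holds with
$$G=\frac a{1+a}\operatorname{clip}_{cs},\qquad H=\operatorname{clip}_{\alpha\tau},\qquad\omega=\frac d\delta.$$
Up to additive constants, $\rho_G=a\rho_\gamma$ and $\omega\rho_H=a\lambda|\cdot|$. So we need only find a common zero with $\sigma\le\bar\sigma$.

*Step 2: bounds valid for all the laws.* Let
$$A(x,\alpha)=x+(1-x)P(|Z|>\alpha),\qquad N(x,\alpha)=(1-x)E(|Z|-\alpha)_+-x\alpha.$$
Then $V=A-\alpha N$ and $\partial_\alpha V=-2N$. So $N(x,\alpha)\ge0$ for $\alpha\le\alpha_c(x)$, with equality at $\alpha_c(x)$, and $A(x,\alpha_c(x))=\delta_c(x)$.

Separating the normal part of $\nu$ gives
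$$q\ge1-A(\kappa,c),\qquad Q\le\kappa c^2+(1-\kappa)E\min(Z^2,c^2)=1-A(\kappa,c)-cN(\kappa,c).\tag{D.1}$$
Separating the atom of $\pi$ gives
$$d\le A(\epsilon,\alpha),\qquad v\le V(\epsilon,\alpha),\qquad d-v\ge\alpha N(\epsilon,\alpha).\tag{D.2}$$
For the last inequality, put $k=\operatorname{clip}_\alpha(B/\tau+Z)$. Stein's identity gives $d-v=E(Zk-k^2)$. Given $B$, this expectation equals $\alpha E(|Z|-\alpha)_+$ if $B=0$, and is always at least $-\alpha^2$.

Suppose that $c\ge c_\star$. The bound on $Q$ in (D.1), divided by $c^2$, decreases in $c$. So $Q/c^2\le I/c_\star^2$ and $\alpha\ge\alpha_\star$. Hence $d\le\delta_c(\epsilon)$. Also $q\ge I$, and therefore
$$\phi_2\ge\Theta-\gamma/(cs)\qquad\text{for }c\ge c_\star.\tag{D.3}$$

*Step 3: if $s>s_\star$ and $\phi_2=0$, then $\phi_1<0$.* Since $\gamma/(c_\star s_\star)=\Theta$, (D.3) forces $c<c_\star$. There are two cases.

Suppose first that $\alpha\ge\alpha_\star$. Since $V(\epsilon,\alpha)/\alpha^2$ decreases in $\alpha$,
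$$v\le\delta_c(\epsilon)\alpha^2/\alpha_\star^2=\delta_c(\epsilon)(c/c_\star)^2I/Q.$$
The function $1-A(\kappa,\cdot)$ is concave and vanishes at zero, so $q\ge Ic/c_\star$. Thus
$$\frac{vQ}{\delta q^2}\le\frac{\delta_c(\epsilon)}{\delta I}=1-\frac{\sigma_0^2}{s_\star^2}<\frac{\sigma^2}{s^2}.$$

Suppose instead that $\alpha<\alpha_\star$. Then $v\le d$ by (D.2), and $Q\le q$ by (D.1). Using $\phi_2=0$,
$$\phi_1\le\frac d{\delta q}-\frac{\sigma^2}{s^2}=\frac{\sigma_0^2}{s}\Big(\frac1s-\frac{c_\star}{cs_\star}\Big)<0.$$

*Step 4: existence of a zero.* Consider the rectangle $[\underline\sigma,\bar\sigma]\times[\gamma/\bar s,\bar c]$. On the edge $c=\gamma/\bar s$ we have $\phi_2<0$. By (D.3), $\phi_2>0$ on the edge $c=\bar c$ if $\bar c$ is large.

For $c$ in this range,
$$Q\ge(1-\kappa)E\min(Z^2,c^2),\qquad v\ge(1-\epsilon)E(|Z|-\alpha)_+^2,$$
so $vQ$ is bounded away from zero, uniformly in $\sigma$. Hence $\phi_1>0$ on the edge $\sigma=\underline\sigma$ if $\underline\sigma$ is small.

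By Step 3 and compactness, $\phi_1-C(\sigma-\underline\sigma)|\phi_2|$ is negative on the edge $\sigma=\bar\sigma$ for large $C$. The Poincaré–Miranda theorem, applied to this function and $\phi_2$, gives a common zero of $\phi_1$ and $\phi_2$.

By Lemma C.1 the risk is at most $\delta\bar\sigma^2$. Let $\bar s\downarrow s_\star$. □

## APPENDIX E: PROOFS OF THEOREM 3.2 AND PROPOSITION 3.2

Write $\delta_c=\delta_c(\epsilon)$.

PROOF OF THEOREM 3.2. If $\sigma<\sigma_\epsilon$, then $\delta j_\nu(\sigma)<\delta_c$. By Proposition 3.1, $\Delta(\sigma)<0$ for $\pi=\mu_{\epsilon,T}$ with $T$ large. Theorem 2.1 gives the lower bound.

*The estimator.* Let $E|W|<\infty$ and $\sigma>\sigma_\epsilon$. Choose $b$ with
$$\sqrt{\delta_c/\delta}<b/\sigma<\min\{\sqrt{j_\nu(\sigma)},\,1/\sqrt\delta\}.$$
Clipping $G_{\nu,\sigma}$ at a high level and scaling it down gives a $G\in\mathcal G$ with $EG^2=b^2$ and $E\,ZG>b^2/\sigma$, where $G$ is evaluated at $W+\sigma Z$. Put $e=\sigma Z-G$. We use (3.4) with $\rho=\rho_G$ and $\ell=E\rho(W+e)$. This choice does not depend on $\pi$.

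Call $z\in\mathbb R^n$ *feasible* if $\sum_i\rho(w_i+z_i)\le n\ell$.

*The constraint.* Let $D(s)$ be the $L^2$ distance from $sZ$ to the closed convex set of functions $e'$ of $(W,Z)$ with $E\rho(W+e')\le\ell$. The function $D$ is convex and even. By the subgradient inequality, the projection of $\sigma Z$ onto this set is $e$. Hence $D(\sigma)=b$ and $D'(\sigma)=E\,ZG/b>b/\sigma$. So there are $t\in(0,1)$ and $\iota>0$ with
$$D(s)<t(b-3\iota)\ \text{ for }0\le s\le t\sigma,\qquad b-3\iota>\sigma\sqrt{\delta_c/\delta}.$$

Since $W+e$ has full support and $\rho$ is nonconstant, $\ell>\inf\rho$. So the distance $D(s)$ is approached by functions that satisfy the constraint strictly. The law of large numbers, on a finite net of values of $s$, now gives the first of the following statements. The subgradient inequality at $\sigma\zeta-G(w+\sigma\zeta)$ gives the second. Both hold with high probability.

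(i) For each $s\in[0,t\sigma]$, some feasible $z$ has $\|s\zeta-z\|_n\le t(b-3\iota)$.

(ii) Every feasible $z$ has $\|\sigma\zeta-z\|_n\ge b-\iota$.

*The objective.* Let $J(h)=(\|\beta_0+h\|_1-\|\beta_0\|_1)/n$, and let $h^\circ$ attain
$$\Lambda=\min_{\|h\|_n\le\sigma}\{J(h)+C(b-\iota-\langle g,h\rangle_n)_+\}.$$
The function $J$ is bounded on this ball, and $b<\sigma/\sqrt\delta$. Comparison with $h=\sigma g/\|g\|_n$ shows that $\langle g,h^\circ\rangle_n\ge b-2\iota$ with high probability if $C$ is large.

Let $\alpha=\alpha_c(\epsilon)$, and let $v\in\partial\|\beta_0\|_1$ minimize $|g-\alpha v|$. Then $|g-\alpha v|^2/p\le\delta_c+o_P(1)$, and so
$$\alpha\Lambda\ge\alpha J(h^\circ)\ge\langle\alpha v,h^\circ\rangle_n\ge b-2\iota-\sigma\sqrt{\delta_c/\delta}-o_P(1)\ge\iota-o_P(1).$$
By Gaussian concentration, $\Lambda-E(\Lambda\mid\beta_0)\to0$ in probability. Hence $\bar\Lambda=(1+t)E(\Lambda\mid\beta_0)/2$ satisfies $t\Lambda<\bar\Lambda<\Lambda$ with high probability.

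*Conclusion.* Let $S=\{(z,h):z\text{ feasible},\ J(h)\le\bar\Lambda\}$. This convex set depends only on $\xi$. By (i) and $J(th^\circ)\le t\Lambda$, it contains a point $(z,th^\circ)$ with $\Gamma<0$.

By (ii), a feasible point with $\|h\|_n=\sigma$ and $\Gamma\le0$ has $\langle g,h\rangle_n\ge b-\iota$. It therefore has $J(h)\ge\Lambda$ and lies outside $S$.

Apply Lemma B.1 as in the proof of Lemma C.1. With high probability, $\mathcal L_0\cap S$ has a point with $\|h\|_n\le t\sigma$ and none with $\|h\|_n=\sigma$. So (3.4) has risk at most $\delta\sigma^2$ for every $\pi\in\mathcal F_\epsilon$. □

PROOF OF PROPOSITION 3.2. For small $x$ we have $m_\nu(\sigma_\epsilon)=x$, and $\sigma_\epsilon\to\infty$ as $x\to0$. It remains to find the behavior of $m_\nu(\sigma)$ as $\sigma\to\infty$.

(a) Taking $G(y)=y-EW$ gives $\sigma^2m_\nu(\sigma)\le\operatorname{Var}W$. Conversely, $\sigma^2m_\nu(\sigma)$ is at least the Bayes risk of estimating $W$ from $W+\sigma Z$, which tends to $\operatorname{Var}W$.

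(b) Put $U=W/\sigma$ and $\alpha^2=2a\log\sigma$. Soft thresholding at level $\alpha$ has risk at most $e^{-\alpha^2/2}+\min(u^2,1+\alpha^2)$ at mean $u$ [7]. Hence
$$m_\nu(\sigma)\le\{1+o(1)\}\frac{2C_0}{2-a}\,\sigma^{-a}\alpha^{2-a}.\tag{E.1}$$

For the converse, let $\eta(y)=y-G_{\nu,\sigma}(\sigma y)/\sigma$. This function is nondecreasing and $1$-Lipschitz, and $m_\nu(\sigma)=E\{\eta(U+Z)-U\}^2$.

Fix $\theta\in(0,1)$. If $\eta(\theta\alpha)\ge1$, the error is at least $1/2$ on the event $\{|U|\le1/2,\ Z\ge\theta\alpha+1/2\}$. This event has probability $\sigma^{-a\theta^2+o(1)}$, which contradicts (E.1) for large $\sigma$. So $\eta(\theta\alpha)<1$, and similarly $\eta(-\theta\alpha)>-1$.

Monotonicity and the Lipschitz property now give
$$|\eta(U+Z)-U|\ge\min(|U|,\theta\alpha)-|Z|-1.$$
By Jensen's inequality and $E|Z|<1$,
$$m_\nu(\sigma)\ge E\{\min(|U|,\theta\alpha)-2\}_+^2\sim\frac{2C_0}{2-a}\,\sigma^{-a}(\theta\alpha)^{2-a}.$$
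Letting $\theta\uparrow1$ shows that (E.1) is an asymptotic equality. Solving $m_\nu(\sigma)=x$ gives the result. □
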